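# Adaptive Solution of State Constrained Control Problems on a Cube – Optimal Computational Cost up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear-quadratic distributed control of $-\Delta+a$ on the unit square or cube, with Neumann or Dirichlet conditions and a smooth one-sided state bound that is compatible with them. We construct an adaptive algorithm that reaches accuracy $\varepsilon$ in function space with an expected number of $O(N(\varepsilon)\log^c(1/\varepsilon))$ real arithmetic operations and local integrals of the data. Here $N(\varepsilon)$ is the size of the best dyadic grid on which the solution and the data can be approximated patchwise by polynomials to this accuracy. The polynomial degree $m\ge2$ used for the solution is fixed but arbitrary. No regularity of the active set and no strict complementarity are assumed. For $m\geq 3$ and every desired state in $L_2$, the cost is $O(\varepsilon^{-d/2}\log^c(1/\varepsilon))$ in dimension $d=2,3$. The exponent $d/2$ cannot be improved, even when the constraint is inactive.

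**AMS MSC 2020:** 49M25, 65N50, 65Y20, 90C51

**Keywords:** state constraints, adaptivity, computational complexity, interior point methods

## 1 Introduction

This paper is concerned with the amount of computation needed to solve a state constrained optimal control problem to a given accuracy in function space. The multiplier of a state constraint is a measure whose support is unknown in advance. An efficient method has to find a grid that resolves this measure. It then has to solve a large inequality constrained problem on that grid, which may be strongly graded. For linear elliptic equations, adaptive methods are known to converge at the best possible rate with respect to their total cost [2, 8, 14]. We ask whether this remains true under state constraints.

The question is suggested by the work of Schiela and Günther [23]. They place grid refinement inside an interior point method in function space, so that the whole computation should cost little more than its final steps. In their experiments on the unit square the error decays roughly like the inverse of the number of triangles, for a large and for a tiny active set alike. They identify the last linear systems as the bottleneck. A bound on the total work is not proved there.

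We answer the question, up to logarithmic factors, for a class of problems that contains both of their examples. Let $N(\varepsilon)$ be the smallest number of dyadic cubes for which the patchwise polynomial approximation error of the exact solution, together with the data oscillation, is at most $\varepsilon$. Our algorithm reaches accuracy $\varepsilon$ at an expected cost of
$$O\big(N(\varepsilon)\log^c(1/\varepsilon)\big),$$
including grid generation, assembly and all algebraic solves (Theorem 2.2). The bound holds for each problem and each tolerance, so it is a form of instance optimality. For arbitrary desired states in $L_2$ it gives a cost of $\varepsilon^{-1}$ in two dimensions and $\varepsilon^{-3/2}$ in three, up to logarithms. These exponents are sharp.

The algorithm has three nested loops. The outer loop halves the error and chooses a new grid. A corrector then takes polylogarithmically many conditional gradient steps. Each step is computed by an interior point method.

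The main new device is a discretization by overlapping boxes that form a tree. Each box carries its own polynomial, and the overlaps are staggered so that every point is covered only polylogarithmically often. The state constraint and a norm that controls the energy then couple a box only to its parent. The linearized problems therefore have bounded treewidth, however the grid is graded.

We treat constant coefficients, a cube, distributed control and no control constraints. The constants depend on the control cost, and the exponent $c$ is large. The result is a complexity theorem, and we report no computations. It makes no assertion about the particular algorithm of [23].

We now turn to related work. Error estimates on quasi-uniform grids are given in [7, 9]. The order $h|\log h|$ of [7] corresponds to about $\varepsilon^{-d}$ unknowns. A-posteriori estimates for state constraints and for the related plate obstacle problem can be found in [22] and [4]. Optimal rates in terms of the number of unknowns were shown for control constraints in [15] and for a second order obstacle problem in [5]. Instance optimality for the Poisson equation is the subject of [10].

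On the algebraic side, iteration counts of active set methods can grow under refinement [20]. Park [21] analyzes a scalable two-level method for fourth order variational inequalities on quasi-uniform grids. Loisel [19] points out that the standard theory of refinement along a central path only bounds the number of Newton steps on a finest grid with $n$ points by about $n^{1/2}$. He obtains polylogarithmically many steps for convex variational problems under additional regularity hypotheses. The general algorithm of [11] needs about $n^{3/2}$ operations for linear programs with planar structure. None of these results bounds the total cost of an adaptive method for state constraints.

Several of our tools are taken from elsewhere. The innermost solver is the interior point method of Dong, Lee and Ye [12], which we use as a black box. Alternating between error reduction and thresholding follows [2, 8]. We also use partitions of unity [1], redundant multilevel representations [16], the preservation of constraints under convex combinations as in [24], and the analysis of inexact conditional gradient steps in [17]. Trees with overlapping children appear as "spill trees" in nearest neighbor search [18].

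Section 2 fixes the framework and states the main result. Section 3 studies the local structure of the solution and derives a rule for choosing grids. The discretization is built in Section 4. In Section 5 we analyze the corrector and prove the main theorem. Section 6 gives explicit rates and a lower bound.

## 2 State Constraints in Function Space

We first describe a periodic problem that covers both boundary conditions.

### 2.1 Formal Framework

Let $d\in\{2,3\}$, $\alpha>0$, $a\ge0$, $A:=-\Delta+a$ and $\mathbb T:=\mathbb R^d/(2\mathbb Z)^d$. We write $(\cdot,\cdot)$ for the $L_2$ product. On $H^2(\mathbb T)$ define
$$b(v,w):=\alpha(Av,Aw)+(v,w),\qquad \Phi(v):=\tfrac12b(v,v)-(f,v),\qquad \mathcal A:=\alpha A^2+I .$$
The norm $\|v\|_b:=b(v,v)^{1/2}$ is equivalent to the $H^2$ norm.

The data are a function $f$ with $\|f\|_{L_2}\le1$, a number $\rho\in\,]0,1/2]$, and disjoint closed sets $D^+,D^-\subset\mathbb T$ that are finite unions of boxes. Let $D^\pm_\rho$ be the set of points whose closed $\rho$-ball lies in $D^\pm$.

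**Assumption 2.1.** There are $s\in H^2(\mathbb T)$ and finite measures $\lambda^\pm\ge0$ such that, with $\lambda:=\lambda^+-\lambda^-$,
$$\mathcal As=f+\lambda,\qquad \pm s\ge0\ \text{ on }D^\pm,\qquad \operatorname{supp}\lambda^\pm\subset D^\pm_\rho\cap\{s=0\}.$$

We call $v\in H^2(\mathbb T)$ *admissible* if $\pm v\ge0$ on $D^\pm_\rho$. Since $\langle\lambda,s\rangle=0$, every admissible $v$ satisfies
$$\Phi(v)-\Phi(s)=\tfrac12\|v-s\|_b^2+\langle\lambda,v\rangle\ \ge\ \tfrac12\|v-s\|_b^2. \tag{1}$$

Fix a polynomial degree $m\ge2$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $d,m,\alpha,a,\rho$ and $D^\pm$. The algorithm uses some constants of this kind as parameters.

From $b(s,s)=(f,s)$ we get $\|s\|_b\le1$. Testing with a smooth function equal to $\pm1$ on $D^\pm_\rho$ gives $|\lambda|(\mathbb T)\lesssim1$.

### 2.2 An Elliptic Control Problem

Let $\Omega=\,]0,1[^d$ and $y_d\in L_2(\Omega)$. Consider
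$$\min\ J(y,u):=\tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad Ay=u,\quad \underline y\le y, \tag{2}$$
in one of the following settings.

**Neumann conditions.** Here $a>0$ and $\operatorname{dom}A=\{y\in H^2(\Omega):\partial_ny=0\}$. We assume $\underline y,A\underline y\in\operatorname{dom}A$, which includes constant bounds. Set $\chi:=1$, $D^+:=\mathbb T$, $D^-:=\emptyset$ and $\rho:=1/2$. Functions are extended to $\mathbb T$ by even reflection.

**Dirichlet conditions.** Here $\operatorname{dom}A=H^2(\Omega)\cap H_0^1(\Omega)$. We assume $\underline y\in H^4(\Omega)$ and $\underline y<0$ on $\partial\Omega$. The optimal state $y_{opt}$ has a Hölder norm that is bounded in terms of the data. Hence there are $\gamma>0$ and $\rho\in\,]0,1/4[$, depending only on bounds for the data, with $y_{opt}-\underline y\ge\gamma$ within distance $2\rho$ of $\partial\Omega$. We regard $\rho$ as given. Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $[\rho,1-\rho]^d$. Let $D^+$ and $D^-$ consist of the images of this cube under an even and an odd number of coordinate reflections, respectively. Functions are extended to $\mathbb T$ by odd reflection.

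In both settings, extension identifies $\operatorname{dom}A$ with the functions in $H^2(\mathbb T)$ of the corresponding symmetry. Let $s$ be the extension of $y_{opt}-\chi\underline y$, and let $f$ be the extension of $y_d-\mathcal A(\chi\underline y)$. After scaling the data we have $\|f\|_{L_2}\le1$.

The functional $v\mapsto\alpha(Ay_{opt},Av)+(y_{opt}-y_d,v)$ is nonnegative for $v\ge0$. It vanishes if $v$ is supported away from the active set. Thus it is a nonnegative measure on the active set (cf. [6]). Reflecting this measure shows that **Assumption 2.1 holds in both settings**.

Given an admissible $v$, let $\bar v$ be its even or odd symmetrization. Then $\bar v$ is admissible, and $\Phi(\bar v)\le\Phi(v)$ by convexity. Put $y:=\chi\underline y+\bar v|_\Omega$ and $u:=Ay$. By (1),
$$\tfrac12\|y-y_{opt}\|_{L_2}^2+\tfrac\alpha2\|u-u_{opt}\|_{L_2}^2\le J(y,u)-J(y_{opt},u_{opt})\le2^{-d}\big(\Phi(v)-\Phi(s)\big). \tag{3}$$
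In the Neumann case $y\ge\underline y$ everywhere. In the Dirichlet case this holds on $[2\rho,1-2\rho]^d$. It holds on the remaining strip as soon as $\|v-s\|_\infty\le\gamma$.

### 2.3 Best Grids and Computational Cost

**Local errors.** Fix $h_0$ with $2/h_0\in\mathbb N$ and $9\sqrt d\,h_0\le\rho$. The cubes of *level* $\ell\ge0$ form the uniform partition of $\mathbb T$ with side length $h_\ell:=2^{-\ell}h_0$. For a cube $Q$ of side $h$, let $kQ$ be the closed concentric cube of side $kh$, and put $Q^*:=9Q$. With $\mathbb P_m$ the polynomials of degree at most $m$, define
$$E_Q(v):=\min_{p\in\mathbb P_m}\|D^2(v-p)\|_{L_2(Q^*)},\qquad \operatorname{osc}_Q:=h^2\min_{g\in\mathbb P_1}\|f-g\|_{L_2(Q^*)},$$
and $e_Q(v)^2:=E_Q(v)^2+\operatorname{osc}_Q^2$. If $Q'$ is a descendant of $Q$, then $Q'^*\subset Q^*$, so $e_{Q'}(v)\le e_Q(v)$.

**Grids.** A *grid* $\mathcal T$ is a finite partition of $\mathbb T$ into such cubes. No grading is required. Its *depth* is its highest level. The strict ancestors of its cubes form the set $\mathcal I(\mathcal T)$ of *refined cubes*, and $\#\mathcal I(\mathcal T)\le\#\mathcal T\lesssim1+\#\mathcal I(\mathcal T)$. Conversely, every finite set of cubes that is closed under taking parents defines a grid. Our benchmark is
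$$N(\varepsilon):=\min\{\#\mathcal T:\operatorname{err}(\mathcal T)\le\varepsilon\},\qquad \operatorname{err}(\mathcal T)^2:=\sum_{Q\in\mathcal T}e_Q(s)^2 .$$
This quantity does not contain the multiplier, and the approximating polynomials need not satisfy the constraint.

**Cost.** We count operations in the real number model, with access to random numbers. The function $f$ is accessed through *queries* of unit cost. A query returns $\int_\omega f x^\beta\,dx$ or $\int_\omega f^2\,dx$ for a box $\omega$ and a multi-index $\beta$.

**Theorem 2.2.** *Let $d\in\{2,3\}$, $m\ge2$, and let Assumption 2.1 hold. For every $0<\varepsilon\le1/2$, Algorithm 2.3 returns an admissible piecewise polynomial $v\in H^2(\mathbb T)$ with*
$$\tfrac12\|v-s\|_b^2\le\Phi(v)-\Phi(s)\le\tfrac12\varepsilon^2 .$$
*Its expected cost is $\lesssim N(\varepsilon)\log^c(2/\varepsilon)$, where $c$ depends only on $d$ and $m$. The number of queries satisfies this bound on every run.*

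By (3), the theorem applies to both versions of (2) and bounds the errors in the state, the control and the objective. The computed pair solves the state equation exactly. It also satisfies the state constraint, provided in the Dirichlet case that $\varepsilon$ is below a fixed multiple of $\gamma$.

**Algorithm 2.3 (Adaptive Solution in Function Space).**

> $v\leftarrow0$, $\eta\leftarrow1$
> **do** *(invariant: $\|v-s\|_b\le\eta$)*
> $\quad\mathcal T\leftarrow$ SelectGrid$(v,\eta)$ *(cf. Lemma 3.4)*
> $\quad$refine $\mathcal T$ uniformly $j$ times *(cf. (15))*
> $\quad v\leftarrow$ Corrector$(v,\eta,\mathcal T)$ *(cf. Proposition 5.2)*
> $\quad\eta\leftarrow\eta/2$
> **while** $\eta>\varepsilon$

## 3 Discretization Error Analysis

For a set $\omega$ and a length $h$ put
$$\|v\|_{h,\omega}^2:=\sum_{i=0}^2h^{2i-4}\|D^iv\|_{L_2(\omega)}^2 .$$
Let $\Pi_Qv$ be the minimizer in $E_Q(v)$ for which $v-\Pi_Qv$ and its gradient have mean zero on $Q^*$. The map $\Pi_Q$ is linear. The inequalities of Poincaré and Sobolev give
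$$\|v-\Pi_Qv\|_{h,Q^*}+h^{d/2-2}\|v-\Pi_Qv\|_{L_\infty(Q^*)}\lesssim E_Q(v)\le\|D^2v\|_{L_2(Q^*)}. \tag{4}$$

Set $\sigma_Q:=\pm1$ if $Q^*\subset D^\pm$, and $\sigma_Q:=0$ otherwise. Since $\operatorname{diam}Q^*\le\rho$, we have $\sigma_Q=\pm1$ whenever $Q^*$ meets $D^\pm_\rho$. In particular $\lambda=0$ on $Q^*$ if $\sigma_Q=0$.

### 3.1 An Alternative for the Multiplier

The term $\langle\lambda,v\rangle$ in (1) is linear in the error. As in Falk's estimate [13], it may therefore cost half of the approximation order. We show that this loss can be avoided: on each cube either the multiplier or the solution itself is as small as the local error.

**Scaling.** Fix $Q$ with center $x_Q$ and side $h$. In Lemma 3.1 and in the two subsequent proofs we replace $s$ and $f$ by
$$h^{d/2-2}s(x_Q+h\,\cdot)\qquad\text{and}\qquad h^{d/2+2}f(x_Q+h\,\cdot).$$
Then $Q$ is a unit cube, $e:=e_Q(s)$ is unchanged, and the masses of $\lambda$ are multiplied by $h^{2-d/2}$. The operator becomes $\alpha(-\Delta+ah^2)^2+h^4$, whose coefficients are bounded uniformly in $h$. We keep the symbols $\mathcal A$ and $b$. After a change of sign we may assume $\sigma_Q\in\{0,1\}$.

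For polynomials let $|\cdot|_*$ be the maximum norm on $Q^*$. Let $g$ be the minimizer in $\operatorname{osc}_Q$, and put
$$p:=\Pi_Qs,\qquad w:=s-p,\qquad q:=\mathcal Ap-g\in\mathbb P_m .$$
Then $\lambda-q=\mathcal Aw-(f-g)$ in the interior of $Q^*$. By (4), all smooth $\varphi$ supported there satisfy
$$|\langle\lambda,\varphi\rangle-(q,\varphi)|\lesssim e\,\|\varphi\|_{H^2}. \tag{5}$$

**Lemma 3.1.** *In the scaled setting, $\lambda(8Q)\lesssim|q|_*+e$. There is a constant $C_0\ge1$ such that $|q|_*>C_0e$ implies*
$$\sigma_Q=1\qquad\text{and}\qquad |p|_*+\|s\|_{H^2(Q^*)}\lesssim e .$$

*Proof.* The first claim follows from (5) with a nonnegative cutoff function that equals one on $8Q$.

Now let $0\le\varphi\le1$ be supported in $8Q$ and equal to one on $7Q$. If $\sigma_Q=0$, testing (5) with $\varphi q$ gives $|q|_*\lesssim e$. For large $C_0$ the hypothesis therefore forces $\sigma_Q=1$.

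Next we test (5) with $\varphi qp^2$. On the support of $\lambda$ we have $s=0$, so there $|p|=|w|\lesssim e$ by (4). Consequently
$$|\langle\lambda,\varphi qp^2\rangle|\lesssim e^2|q|_*\,\lambda(8Q)\lesssim e^2|q|_*^2 .$$
A product of nonzero polynomials is nonzero. By compactness of the unit sphere of $\mathbb P_m$, this gives $\int\varphi q^2p^2\gtrsim|q|_*^2|p|_*^2$. Also $\|\varphi qp^2\|_{H^2}\lesssim|q|_*|p|_*^2$. Hence
$$|q|_*^2|p|_*^2\lesssim e^2|q|_*^2+e\,|q|_*|p|_*^2 .$$
For large $C_0$ the last term is absorbed, and $|p|_*\lesssim e$ follows. Since $s=p+w$, (4) completes the proof. □

**Corollary 3.2.** *For every cube $Q$ of side $h$ there is $p_Q^*\in\mathbb P_m$ with*
$$\sigma_Qp_Q^*\ge0\ \text{ on }Q^*,\qquad\|s-p_Q^*\|_{h,Q^*}^2+\int_{3Q}|p_Q^*|\,d|\lambda|\lesssim e_Q(s)^2 .$$

*Proof.* The statement is invariant under our scaling. If $|q|_*>C_0e$, take $p_Q^*:=0$ and use Lemma 3.1.

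Otherwise $\lambda(3Q)\lesssim e$, and we take $p_Q^*:=p+\|w\|_{L_\infty(Q^*)}$. Then $p_Q^*\ge s$ on $Q^*$, and $\|s-p_Q^*\|_{H^2(Q^*)}\lesssim e$ by (4). On the support of $\lambda$ we have $|p_Q^*|\le2\|w\|_{L_\infty(Q^*)}\lesssim e$. □

### 3.2 Error Reduction under Refinement

The next result shows that refinement reduces the local error at a fixed rate, whatever the active set looks like. It takes the place of an a-posteriori error estimator.

**Proposition 3.3.** *Let $\theta:=1/18$. For every cube $Q$ and every $j\ge0$, the descendants $Q'$ of $Q$ of the $j$-th generation satisfy*
$$\sum_{Q'}e_{Q'}(s)^2\lesssim2^{-\theta j}e_Q(s)^2 .$$

*Proof.* The cubes $Q'^*$ have bounded overlap, so $\sum\operatorname{osc}_{Q'}^2\lesssim2^{-4j}\operatorname{osc}_Q^2$. It remains to estimate the terms $E_{Q'}(s)$. By monotonicity we may assume $j\ge2$, and then all $Q'^*$ lie in $3Q$. We use the scaled setting and a parameter $0<\kappa\le\kappa_0$, where $\kappa_0\le1/C_0$ is a small constant.

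*Case 1: $|q|_*\le e/\kappa$.* By Lemma 3.1, $\mathcal Aw=\lambda-q+(f-g)$ is a measure on $8Q$ of total variation $\lesssim e/\kappa$. Let $\varphi$ be a cutoff function supported in $4Q$ and equal to one on $3Q$. Then $\alpha\Delta^2(\varphi w)-\varphi\mathcal Aw$ contains at most three derivatives of $w$, so its $H^{-1}$ norm is $\lesssim e$. Finite measures belong to $H^{-7/4}(\mathbb R^d)$, because $7/4>d/2$. Using the Fourier transform we conclude
$$\|\varphi w\|_{H^{9/4}(\mathbb R^d)}\lesssim e/\kappa .$$
Since $m\ge2$, the number $E_{Q'}(s)=E_{Q'}(w)$ is at most the $L_2(Q'^*)$ distance of $D^2w$ from its mean. Therefore
$$\sum_{Q'}E_{Q'}(s)^2\lesssim2^{-j/2}\int_{3Q}\int_{3Q}\frac{|D^2w(x)-D^2w(z)|^2}{|x-z|^{d+1/2}}\,dx\,dz\lesssim2^{-j/2}\kappa^{-2}e^2. \tag{6}$$

*Case 2: $|q|_*>e/\kappa$.* By Lemma 3.1 we have $s\ge0$ on $Q^*$, $\|s\|_{H^2(Q^*)}\lesssim e$, and $|q+g|_*=|\mathcal Ap|_*\lesssim e$. For small $\kappa_0$ this gives $|g|_*\ge e/(2\kappa)$.

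We first show that $g$ is strongly negative on $6Q$. Test (5) with a fixed nonnegative radial bump of integral one and radius $1/4$, centered at $x\in8Q$. Since $\lambda\ge0$ and $g$ is affine, we obtain $g(x)\le Ce$. Thus the affine function $G:=Ce-g$ is nonnegative on $8Q$. It follows that $G\ge G(0)/4$ on $6Q$ and $|G|_*\le3G(0)$. For small $\kappa_0$ we conclude
$$-g\ge|g|_*/24\qquad\text{on }6Q.$$

Let $\varphi\ge0$ be a cutoff function supported in $6Q$. Complementarity gives $b(s,\varphi s)=(f,\varphi s)$. We expand $\Delta(\varphi s)$, write $f=g+(f-g)$, and obtain
$$\int\varphi|\Delta s|^2+|g|_*\int\varphi s\ \lesssim\ e\,\|s\|_{H^1(\operatorname{supp}\varphi)}. \tag{7}$$
Choosing $\varphi=1$ on $5Q$ yields $\|s\|_{L_1(5Q)}\lesssim\kappa e$. On $5Q$ we then have
$$\|s\|_{L_2}^2\le\|s\|_{L_1}\|s\|_{L_\infty}\lesssim\kappa e^2,\qquad\|s\|_{H^1}^2\lesssim\|s\|_{L_2}\|s\|_{H^2}\lesssim\kappa^{1/2}e^2 .$$
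Now use (7) with $\varphi$ supported in $5Q$ and equal to one on $4Q$. This gives $\|\Delta s\|_{L_2(4Q)}^2\lesssim\kappa^{1/4}e^2$. Interior regularity for the Laplacian yields
$$\sum_{Q'}E_{Q'}(s)^2\lesssim\|D^2s\|_{L_2(3Q)}^2\lesssim\|\Delta s\|_{L_2(4Q)}^2+\|s\|_{H^1(4Q)}^2\lesssim\kappa^{1/4}e^2. \tag{8}$$

For $\kappa:=\kappa_02^{-2j/9}$, both (6) and (8) are $\lesssim2^{-j/18}e^2$. □

Let $\mathcal T^{+j}$ be the $j$-fold uniform refinement of $\mathcal T$. Every cube outside $\mathcal I(\mathcal T)$ belongs to exactly one of these grids. Proposition 3.3 and a geometric series give
$$\operatorname{err}(\mathcal T^{+j})^2\lesssim2^{-\theta j}\operatorname{err}(\mathcal T)^2,\qquad\sum_{Q\notin\mathcal I(\mathcal T)}e_Q(s)^2\lesssim\operatorname{err}(\mathcal T)^2. \tag{9}$$

### 3.3 Selection of a Grid

The grid of level zero has error $\lesssim1$. For $0<\eta\le1$ we may therefore fix an integer $L_0$ with $\log_2(4/\eta)\le L_0\lesssim\log(2/\eta)$ such that the uniform grid of level $L_0$ has error at most $\eta$. In particular $\log N(\eta)\lesssim L_0$.

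**Lemma 3.4.** *Let $\|v-s\|_b\le\eta$. With $\lesssim L_0N(\eta)$ evaluations of $e_Q(v)$ one can find a grid $\mathcal T$ of depth at most $L_0$ with*
$$\#\mathcal T\lesssim L_0N(\eta),\qquad\operatorname{err}(\mathcal T)^2\lesssim L_0\eta^2 .$$

*Proof.* By bounded overlap, $\sum_QE_Q(v-s)^2\lesssim\eta^2$ on each level. Let $\mathcal T_*$ realize $N(\eta)$. By (9) there is a constant $C_1$ such that the sum of $e_Q(v)^2$ over all $Q\notin\mathcal I(\mathcal T_*)$ of level below $L_0$ is at most $C_1L_0\eta^2$.

For $k\ge1$ let $\mathcal I_k$ be the set of cubes of level below $L_0$ with $e_Q(v)^2>\eta^2/k$. This set is closed under taking parents, and
$$\#\mathcal I_k\le N(\eta)+C_1L_0k .$$
For $k=1,2,4,\dots$ we generate $\mathcal I_k$ from coarse to fine, and abandon the attempt if its size exceeds $(1+C_1L_0)k$. Every $k\ge N(\eta)$ succeeds, so the first success has $k\le2N(\eta)$. Let $\mathcal T$ be the corresponding grid. Then $\#\mathcal T\lesssim L_0k$, and the total number of evaluations is also $\lesssim L_0k$.

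A cube of $\mathcal T$ of level below $L_0$ satisfies $e_Q(s)^2\le2\eta^2/k+2E_Q(v-s)^2$. These cubes contribute $\lesssim L_0\eta^2$ to $\operatorname{err}(\mathcal T)^2$. The cubes of level $L_0$ contribute at most $\eta^2$. □

## 4 A Discretization with Tree Structure

Throughout this section $\mathcal T$ is an arbitrary grid of depth at most $L$, with $L\ge2$. We write $X\preccurlyeq Y$ if $X\lesssim L^cY$ for some $c$ that depends only on $d$ and $m$.

### 4.1 Staggered Overlaps

We start on the circle $\mathbb R/2\mathbb Z$. If intervals are split repeatedly into overlapping halves, the number of intervals containing a point may grow exponentially with the level. We prevent this by making the new overlaps of each level disjoint.

**Lemma 4.1.** *There is a binary forest of closed intervals $I$, with levels $0,\dots,L$, and there are weights $\Theta_I\in W^{2,\infty}$, $0\le\Theta_I\le1$, supported in $I$, with the following properties.*

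1. *The weights of the roots sum to one. The children of $I$ lie in $I$, and their weights sum to $\Theta_I$.*
2. *On level $\ell$ we have $\frac34h_\ell\le|I|\le\frac54h_\ell$, and each point lies in at most $\ell+2$ intervals.*
3. *On level $\ell$ we have $|\Theta_I^{(i)}|\lesssim(L^2/h_\ell)^i$ for $i=1,2$. Each weight has $O(L)$ polynomial pieces of degree $O(L)$.*

*Intervals can be generated level by level as they are needed, at a cost $\preccurlyeq1$ each.*

*Proof.* The roots are the intervals $[(i-\frac1{16})h_0,(i+\frac{17}{16})h_0]$. Their weights are obtained by cubic Hermite blending on the overlaps. We prove by induction the bound $\ell+2$ together with
$$\Big|\frac{|I|}{h_\ell}-1\Big|\le\frac18+\frac{\ell}{8L}. \tag{10}$$

Let $I=[x_0,x_1]$ have level $\ell<L$. Its *window* is the concentric interval of length $h_\ell/(8L)$. Divide the window into $4L$ equal closed slots. We choose one of them as the *seam* of $I$, disjoint from all seams already chosen on this level.

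Such a slot exists. If the window of another interval meets the window of $I$, then by (10) that interval contains the midpoint of $I$. There are at most $\ell+1\le L$ such intervals, and the seam of each meets at most three slots.

If the seam is $[z_0,z_1]$, the children of $I$ are $[x_0,z_1]$ and $[z_0,x_1]$. Their weights are $\Theta_I\zeta$ and $\Theta_I(1-\zeta)$. Here $\zeta$ equals one to the left of the seam, equals zero to its right, and is the cubic Hermite interpolant on it.

The length of a child differs from $|I|/2$ by at most $h_\ell/(16L)$. This proves (10) on level $\ell+1$. A point of $I$ lies in both children only if it lies in the seam, and it lies in at most one seam of this level. Hence the number of intervals containing it grows by at most one.

A weight of level $\ell$ is a product of $\ell+1$ factors with values in $[0,1]$. The $i$-th derivative of factor number $k$ is $\lesssim(L^2/h_k)^i$, where $0\le k\le\ell$. The product rule and a geometric series give property 3.

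The argument applies unchanged if only some intervals are split. Competing seams are found in a sorted list, which gives the cost bound. □

We now pass to $d$ dimensions. A *node* $\nu$ of level $\ell$ is a $d$-tuple of intervals of level $\ell$. Its box $\omega_\nu$ is their product, its weight $\Theta_\nu$ is the tensor product of their weights, and $h_\nu:=h_\ell$. It has $2^d$ children. Let $Q(\nu)$ be a cube of level $\ell$ that contains the center of $\omega_\nu$. Then $\omega_\nu\subset3Q(\nu)$.

Starting from all nodes of level zero, we split $\nu$ if and only if $Q(\nu)\in\mathcal I(\mathcal T)$. This produces a finite forest $\mathcal F$, and the weights of its leaves sum to one.

By Lemma 4.1, each point lies in $\lesssim L^d$ boxes of a given level. Comparing volumes, we see that
$$\text{each cube }Q^*\text{ meets }\lesssim L^d\text{ boxes of the level of }Q. \tag{11}$$
In particular $\#\mathcal F\preccurlyeq\#\mathcal T$. Each point lies in $\lesssim L^{d+1}$ boxes altogether. With property 3, this gives for arbitrary $z_\nu\in H^2(\omega_\nu)$
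$$\Big\|\sum_{\nu\in\mathcal F}\Theta_\nu z_\nu\Big\|_b^2\preccurlyeq\sum_{\nu\in\mathcal F}\|z_\nu\|_\nu^2,\qquad\text{where }\|\cdot\|_\nu:=\|\cdot\|_{h_\nu,\omega_\nu}. \tag{12}$$

### 4.2 Discrete States

Our unknown is a family $\mathbf p=(p_\nu)_{\nu\in\mathcal F}$ of polynomials in $\mathbb P_m$. Let $\nu^-$ be the parent of $\nu$, with $p_{\nu^-}:=0$ for roots. Define
$$S\mathbf p:=\sum_{\nu\text{ leaf}}\Theta_\nu p_\nu,\qquad|||\mathbf p|||^2:=\sum_{\nu\in\mathcal F}\|p_\nu-p_{\nu^-}\|_\nu^2,\qquad(Rv)_\nu:=\Pi_{Q(\nu)}v .$$
We call $\mathbf p$ *admissible* if $\sigma_{Q(\nu)}p_\nu\ge0$ on $\omega_\nu$ for every leaf $\nu$. In this case $S\mathbf p$ is admissible, because every box that meets $D^\pm_\rho$ has $\sigma_{Q(\nu)}=\pm1$.

**Proposition 4.2.** *There is a number $\Gamma=\Gamma(L)=CL^c\ge1$ such that for all $\mathbf p$ and all $v\in H^2(\mathbb T)$*
$$\|S\mathbf p\|_b^2\le\Gamma|||\mathbf p|||^2,\qquad|||Rv|||^2\le\Gamma\|v\|_b^2. \tag{13}$$
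*Moreover, there is an admissible $\mathbf p^*$ with*
$$|||\mathbf p^*-Rs|||^2\le\Gamma\operatorname{err}(\mathcal T)^2,\qquad\Phi(S\mathbf p^*)-\Phi(s)\le\Gamma\operatorname{err}(\mathcal T)^2. \tag{14}$$

*Proof.* The weight of a node is the sum of the weights of the leaves below it. Hence
$$S\mathbf p=\sum_{\nu\in\mathcal F}\Theta_\nu(p_\nu-p_{\nu^-}),$$
and (12) gives the first estimate.

If $\nu$ is not a root, then $\omega_\nu$ lies in both $Q(\nu)^*$ and $Q(\nu^-)^*$. By (4),
$$\|\Pi_{Q(\nu)}v-\Pi_{Q(\nu^-)}v\|_\nu\lesssim\|D^2v\|_{L_2(Q(\nu)^*)}+\|D^2v\|_{L_2(Q(\nu^-)^*)}.$$
For a root, $\|\Pi_{Q(\nu)}v\|_\nu\lesssim\|v\|_b$. We square these bounds and sum them, using (11) on each level. This proves the second estimate.

Let $p_\nu^*:=p^*_{Q(\nu)}$ be the polynomial of Corollary 3.2 if $\nu$ is a leaf, and let $p_\nu^*:=(Rs)_\nu$ otherwise. Then $\mathbf p^*$ is admissible. A leaf has $Q(\nu)\notin\mathcal I(\mathcal T)$, so (9) and (11) give
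$$Z:=\sum_{\nu\text{ leaf}}e_{Q(\nu)}(s)^2\preccurlyeq\operatorname{err}(\mathcal T)^2 .$$
The family $\mathbf p^*-Rs$ vanishes except at the leaves. Thus $|||\mathbf p^*-Rs|||^2\lesssim Z$ by (4) and Corollary 3.2. The same corollary and (12) yield
$$\|S\mathbf p^*-s\|_b^2=\Big\|\sum_{\nu\text{ leaf}}\Theta_\nu(p_\nu^*-s)\Big\|_b^2\preccurlyeq Z,\qquad\langle\lambda,S\mathbf p^*\rangle\le\sum_{\nu\text{ leaf}}\int_{\omega_\nu}|p_\nu^*|\,d|\lambda|\lesssim Z .$$
Now (14) follows from (1). □

### 4.3 Evaluation of Integrals

**Lemma 4.3.** *Let $n:=\#\mathcal F$ and $v=S\mathbf p$. The gradient of $\Phi\circ S$ at $\mathbf p$ can be computed at a cost $\preccurlyeq n$. For any $k$ distinct cubes, presented one after another, $\Pi_Qv$ and $e_Q(v)$ can be computed at a total cost $\preccurlyeq n+k$.*

*Proof.* Each $\Theta_\nu$ has $\preccurlyeq1$ polynomial pieces on boxes, of degree $\preccurlyeq1$. Thus each integral that involves one or two weights, their derivatives, polynomials and possibly $f$ costs $\preccurlyeq1$.

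By (11), a box $\omega_\nu$ meets $\preccurlyeq1$ boxes of the same or a lower level. They are found by descending from the roots. We charge each pair of intersecting leaves to its member of higher level. Every leaf is then charged $\preccurlyeq1$ times, which proves the first claim.

The same charging shows that the cost for a cube $Q$ is $\preccurlyeq$ the number of nodes whose boxes meet $Q^*$. By (11), applied to $Q$ and its ancestors, only $\preccurlyeq1$ of these nodes have a level not exceeding that of $Q$. Conversely, a fixed box meets $Q^*$ for only $O(1)$ cubes $Q$ on each lower level. Summation over the $k$ cubes proves the second claim. □

## 5 An Inexact Corrector

The Hessian of $\Phi\circ S$ couples all overlapping boxes. The norm $|||\cdot|||$ and the admissibility conditions only involve the tree. We therefore minimize linearizations of $\Phi\circ S$ over the admissible part of a $|||\cdot|||$-ball.

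### 5.1 An Interior Point Method for Bounded Treewidth

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in some bag and the bags containing any given vertex form a nonempty subtree. Its *width* is the largest size of a bag minus one. We use the following result of Dong, Lee and Ye [12, Thm. 1.3].

**Theorem 5.1.** *Consider the problem of minimizing $\mathbf c^Tx$ subject to $Mx=\mathbf b$ and $x\in K=\prod_iK_i\subset\mathbb R^n$. Let $M$ have full row rank. Let the $K_i$ be convex sets of dimension $O(1)$ for which membership can be tested in $O(1)$ operations. Join two rows of $M$ by an edge if both have nonzero entries in a common block $i$, and let a tree decomposition of this graph of width $\tau$ be given.*

*Let $K$ have diameter $\overline r$. Assume that $K$ contains a ball of radius $\underline r$ around some solution of $Mx=\mathbf b$, and that a ball of radius $\underline r$ in each $K_i$ is given. Then, for $0<\delta\le1/2$, a feasible $x$ whose value exceeds the minimum by at most $\delta\|\mathbf c\|_2\overline r$ can be found in expected time*
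$$\widetilde O\big(n\tau^2\log(\overline r/\underline r)\log(\overline r/(\underline r\delta))\big),$$
*where $\widetilde O$ hides polylogarithmic factors.*

### 5.2 One Call of the Corrector

**Proposition 5.2.** *Let $\|v-s\|_b\le\eta\le1$ and $L\ge\log_2(4/\eta)$. Let $\mathcal T$ be a grid of depth at most $L$ with $\Gamma\operatorname{err}(\mathcal T)^2\le\eta^2/24$. Given $Rv$, one can compute an admissible $\mathbf p$ with*
$$\Phi(S\mathbf p)-\Phi(s)\le\eta^2/8$$
*at an expected cost $\preccurlyeq\#\mathcal T$.*

*Proof.* Put $F:=\Phi\circ S$, $n:=\#\mathcal F$, $\xi:=\eta^2/24$ and $r:=4\sqrt\Gamma\,\eta$. Define
$$\mathcal K:=\{\mathbf p\text{ admissible}:|||\mathbf p-Rv|||\le r\}.$$
By (13) and (14), $|||\mathbf p^*-Rv|||\le\sqrt\xi+\sqrt\Gamma\,\eta\le r/2$. In particular $\mathbf p^*\in\mathcal K$.

*The iteration.* Start with $\mathbf p^0:=Rv$. In step $i\ge0$ find $\mathbf q^i\in\mathcal K$ with
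$$F'(\mathbf p^i)\mathbf q^i\le\min_{\mathbf q\in\mathcal K}F'(\mathbf p^i)\mathbf q+\xi,$$
and set $\mathbf p^{i+1}:=(1-\gamma_i)\mathbf p^i+\gamma_i\mathbf q^i$ with $\gamma_i:=2/(i+2)$. Since $\gamma_0=1$, we have $\mathbf p^i\in\mathcal K$ for $i\ge1$.

Let $g_i:=F(\mathbf p^i)-F(\mathbf p^*)-\xi$. By convexity, $F'(\mathbf p^i)(\mathbf q^i-\mathbf p^i)\le-g_i$. Since $|||\mathbf q^i-\mathbf p^i|||\le2r$, Taylor expansion and (13) give
$$g_{i+1}\le(1-\gamma_i)g_i+2\gamma_i^2\Gamma r^2 .$$
By induction, $g_i\le8\Gamma r^2/(i+2)$ for $i\ge1$. After $i=\lceil3072\,\Gamma^2\rceil\preccurlyeq1$ steps we have $g_i\le\xi$. With (14) we conclude $F(\mathbf p^i)-\Phi(s)\le3\xi=\eta^2/8$.

*The linear subproblems.* By Lemma 4.3 it remains to compute $\mathbf q^i$ at an expected cost $\preccurlyeq n$. We apply Theorem 5.1 with one block $(q_\nu,z_\nu,t_\nu)\in\mathbb P_m\times\mathbb P_m\times\mathbb R$ for each node. Polynomials are represented by their monomial coefficients after mapping $\omega_\nu$ onto the unit cube. The equations are
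$$q_\nu-q_{\nu^-}-z_\nu=(Rv)_\nu-(Rv)_{\nu^-}\quad(\nu\in\mathcal F),\qquad\sum_\nu t_\nu=r^2 .$$
The convex set $K_\nu$ is defined by
$$\|z_\nu\|_\nu^2\le t_\nu\le2r^2,\qquad|q_\nu|_2\le B,\qquad\sigma_{Q(\nu)}q_\nu\ge0\text{ on }\omega_\nu\ \text{ if }\nu\text{ is a leaf},$$
where $|\cdot|_2$ is the Euclidean norm of the coefficients.

To choose $B$, note that $\|v\|_b\le2$, so every $\mathbf q\in\mathcal K$ has $|||\mathbf q|||\preccurlyeq1$. Summing the differences along the path from a root to $\nu$ gives $|q_\nu|_2\preccurlyeq1$. We may thus choose $2\le B\preccurlyeq1$ with $|q_\nu|_2\le B/2$ on $\mathcal K$. The feasible set then projects exactly onto $\mathcal K$. We now check the hypotheses of Theorem 5.1.

*Rank and width.* The variables $z_\nu$ and $t_\nu$ give the equations full row rank. The block of $\nu$ occurs only in the equations of $\nu$, in those of its children, and in the last equation. Take these equations as the bag of $\nu$. Connect the bags as in $\mathcal F$, and join the roots by a path. The equations of $\nu$ occur only in the bags of $\nu$ and $\nu^-$, and the last equation occurs in all bags. This is a tree decomposition of width $O(1)$.

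*Membership.* The polynomials in $\mathbb P_m$ that are nonnegative on the unit cube form a fixed semialgebraic set, by the Tarski–Seidenberg theorem. Membership in $K_\nu$ can therefore be decided with $O(1)$ arithmetic operations and comparisons.

*Radii.* The numbers $n$, $h_\nu^{-1}$, $r$, $r^{-1}$, $\xi^{-1}$, $\overline r$ and $\|\mathbf c\|_2$ are all at most $2^{O(L)}$. Add the constant $\sigma_{Q(\nu)}\beta$ to $p_\nu^*$ at each leaf. For a suitable $\beta=2^{-O(L)}$, the result $\mathbf q$ satisfies $|||\mathbf q-Rv|||\le3r/4$. Determine $z_\nu$ from the equations and put
$$t_\nu:=\|z_\nu\|_\nu^2+\big(r^2-|||\mathbf q-Rv|||^2\big)/n .$$
This is a solution of the equations at which every nontrivial inequality has slack at least $2^{-O(L)}$. Hence it is the center of a ball of radius $\underline r=2^{-O(L)}$ in $K$. The point $(\sigma_{Q(\nu)},0,r^2)$ is an explicit center of such a ball in $K_\nu$.

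A tolerance $\delta=2^{-O(L)}$ gives the accuracy $\xi$. All logarithms in Theorem 5.1 are then $O(L)$, so the expected cost is $\preccurlyeq n\preccurlyeq\#\mathcal T$. □

### 5.3 The Overall Cost

*Proof of Theorem 2.2.* The invariant $\|v-s\|_b\le\eta$ holds initially, because $\|s\|_b\le1$. Consider one pass through the loop, and let $\mathcal T$ be the grid of Lemma 3.4. By (9) there is a constant $C_2$ with $\operatorname{err}(\mathcal T^{+j})^2\le C_2L_02^{-\theta j}\eta^2$. Choose the smallest $j$ such that
$$\Gamma(L_0+j)\,C_2L_0\,2^{-\theta j}\le1/24. \tag{15}$$
Since $\Gamma$ grows polynomially, $2^j$ is bounded by a constant times a power of $L_0$. Hence $L:=L_0+j\lesssim\log(2/\eta)$, and
$$\#\mathcal T^{+j}=2^{dj}\,\#\mathcal T\preccurlyeq N(\eta).$$

Proposition 5.2 applies to $\mathcal T^{+j}$. It yields an admissible $v_+=S\mathbf p$ with $\Phi(v_+)-\Phi(s)\le\frac12(\eta/2)^2$. By (1) the invariant is preserved, and the final iterate has the asserted accuracy.

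The old iterate $v$ is zero or lives on a forest with $\preccurlyeq N(2\eta)\le N(\eta)$ nodes. By Lemma 4.3, with computed values stored, the grid selection and the computation of $Rv$ cost $\preccurlyeq N(\eta)$. So do the construction of the new forest and, in expectation, the corrector.

There are $O(\log(2/\varepsilon))$ passes. Each starts with $\eta>\varepsilon$, so that $N(\eta)\le N(\varepsilon)$. This proves the cost bound. Only the running time of the solver in Theorem 5.1 is bounded merely in expectation, and that solver makes no queries. □

## 6 Explicit Complexity Bounds

### 6.1 Upper Bounds

**Theorem 6.1.** *Let $m\ge3$. Under Assumption 2.1, and thus for both versions of (2) with any $y_d\in L_2(\Omega)$, the expected cost of Algorithm 2.3 is $\lesssim\varepsilon^{-d/2}\log^c(2/\varepsilon)$ for some $c=c(d,m)$.*

*Proof.* We have $\Delta^2s=\mu$, where
$$\mu:=\alpha^{-1}(\lambda+f-s)+2a\Delta s-a^2s$$
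is a measure with $|\mu|(\mathbb T)\lesssim1$. Thus $s=G*\mu$ up to a constant, where $G$ is the periodic fundamental solution of $\Delta^2$. Near zero, $G$ differs by a smooth function from a multiple of $|x|^2\log|x|$ if $d=2$, or of $|x|$ if $d=3$. Elsewhere it is smooth. In particular $|D^4G(x)|\lesssim|x|^{-d}$.

Fix a point $z$ and a level $\ell$, and put $h:=h_\ell$. If $\operatorname{dist}(z,Q^*)\ge h$, Taylor expansion of degree three gives
$$E_Q(G(\cdot-z))\lesssim h^{2+d/2}\operatorname{dist}(z,Q^*)^{-d}.$$
For the remaining $O(1)$ cubes, scaling gives $E_Q(G(\cdot-z))\lesssim h^{2-d/2}$. If $d=2$, one first subtracts a multiple of the polynomial $|x-z|^2\log h$.

Summing over the level gives a bound $\lesssim(\ell+1)h^{2-d/2}$, uniformly in $z$. Since $E_Q$ is a seminorm, we may integrate this bound against $|\mu|$. The Cauchy–Schwarz inequality gives $\sum_Q\operatorname{osc}_Q\lesssim h^{2-d/2}$. Altogether
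$$\sum_{Q\text{ of level }\ell}e_Q(s)\lesssim(\ell+1)\,h_\ell^{2-d/2}.$$

We finish with the counting argument of Birman and Solomyak [3]. Refine all cubes with $e_Q(s)>t:=\varepsilon^{1+d/4}$. Their number on level $\ell$ is
$$\lesssim\min\big\{h_\ell^{-d},\ (\ell+1)h_\ell^{2-d/2}/t\big\}.$$
Use the first bound if $h_\ell\ge\sqrt\varepsilon$ and the second otherwise. The resulting grid has $\#\mathcal T\lesssim\varepsilon^{-d/2}\log(2/\varepsilon)$ and
$$\operatorname{err}(\mathcal T)^2\le t^2\,\#\mathcal T\lesssim\varepsilon^2\log(2/\varepsilon).$$
Adjusting $\varepsilon$ gives $N(\varepsilon)\lesssim\varepsilon^{-d/2}\log^{1+d/4}(2/\varepsilon)$. Now apply Theorem 2.2. □

If the solution has more structure, the same algorithm exploits it without being told.

**Corollary 6.2.** *Let $m\ge5$, $s\in W^{3,\infty}(\mathbb T)$ and $f\in L_\infty(\mathbb T)$. Assume that $D^6s$ and $D^2f$ are bounded outside a closed set $\Sigma$ that meets $O(h_\ell^{1-d})$ of the cubes $Q^*$ on each level $\ell$. Then the expected cost is $O(\varepsilon^{-2(d-1)/3}\log^c(2/\varepsilon))$, with a constant that also depends on these bounds.*

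*Proof.* We have $e_Q(s)=O(h^{1+d/2})$ if $Q^*$ meets $\Sigma$, and $e_Q(s)=O(h^{4+d/2})$ otherwise. Refine all cubes with $h>\varepsilon^{1/4}$, and all cubes with $h>\varepsilon^{2/3}$ for which $Q^*$ meets $\Sigma$. The resulting grid has error $O(\varepsilon)$ and $O(\varepsilon^{-d/4}+\varepsilon^{-2(d-1)/3})$ cubes. The second term dominates. □

### 6.2 A Lower Bound

The exponent in Theorem 6.1 is already needed for the linear problem. The argument is the classical one from information-based complexity [25], adapted to queries of $f^2$.

**Proposition 6.3.** *Consider either version of (2), with $\underline y$ a negative constant. There is $c_0>0$ with the following property. Suppose an algorithm uses at most $n\ge1$ queries and, for every $y_d$ with $|y_d|\le c_0$, always returns $y\in\operatorname{dom}A$ with*
$$\|y-y_{opt}\|_{L_2}^2+\alpha\|Ay-u_{opt}\|_{L_2}^2\le\varepsilon^2 .$$
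*Then $n\ge c_1\varepsilon^{-d/2}$, where $c_1>0$ is independent of $\varepsilon$ and of the algorithm.*

*Proof.* In this proof $b$ denotes the form on $\Omega$, and constants may depend on $c_0$. For small $c_0$ the constraint is inactive, so $b(y_{opt},\varphi)=(y_d,\varphi)$ for all $\varphi\in\operatorname{dom}A$.

We only use inputs with $|y_d|=c_0$ almost everywhere. For these, each query reveals at most one continuous linear functional of $y_d$. Fix the random choices of the algorithm, and answer its first $n$ queries as if these functionals vanished. Call them $l_1,\dots,l_n$.

Divide $\Omega$ into at least $2n$ equal cubes of side $H\gtrsim n^{-1/d}$. The piecewise constant functions $g$ with $|g|\le c_0$ and $l_i(g)=0$ for all $i$ form a polytope. At a vertex $g$ of this polytope, $|g|=c_0$ on all but at most $n$ cubes. Place a scaled bump of height one and with the sign of $g$ into each cube, and let $\varphi$ be their sum. Then $(g,\varphi)\gtrsim1$ and $\|\varphi\|_b\lesssim H^{-2}$.

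By Lyapunov's convexity theorem there is $y_d$ with $|y_d|=c_0$ almost everywhere, $l_i(y_d)=0$ for all $i$, and $(y_d,\varphi)=(g,\varphi)$. The algorithm returns the same result for $y_d$ and $-y_d$, whose solutions are $y_{opt}$ and $-y_{opt}$. Hence
$$\varepsilon\ge\|y_{opt}\|_b\ge\frac{(y_d,\varphi)}{\|\varphi\|_b}\gtrsim H^2\gtrsim n^{-2/d}.\qquad\square$$

For the problems of Section 2.2, the state constraint thus raises the worst-case cost over desired states in $L_2$ by at most a power of $\log(1/\varepsilon)$.
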